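# Growing the Population: Limit Sets of Stochastic Approximation Algorithms for Non-Convex Mean-Field Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Decreasing step-sizes remove the discretization error of a particle algorithm within a single run, but they leave the error caused by using finitely many particles. That error is usually controlled by uniform propagation of chaos, which fails when the mean-field equation has several stable equilibria. We let the number of particles grow during the run and determine the resulting limit sets exactly. The result covers every real-analytic energy on the torus, without convexity or non-degeneracy, and it allows stochastic gradients and biased updates. If the algorithm spends time about $e^{DN}$ with $N$ particles, then the limit set of its empirical measure is almost surely a well of the free energy of depth exactly $D$. In particular, slow polynomial growth of the population gives almost sure last-iterate convergence to true local minimizers, however degenerate the saddles are. Logarithmic growth gives convergence in probability to global minimizers, and we find the sharp constant.

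## 1 Introduction

An algorithm that simulates a mean-field equation makes two approximations: it discretizes time, and it replaces a density by $N$ particles. Karimi, Hsieh and Krause [17] used the dynamical system theory of Benaïm and Hirsch [4] to remove the first. For fixed $N$, they relate the limit sets of a broad class of stochastic approximation schemes to those of the $N$-particle diffusion. To pass from there to the mean-field limit, they assume uniform propagation of chaos.

This assumption excludes problems with competing equilibria. The $N$-particle diffusion is ergodic and forgets its initial condition, whereas a mean-field flow with two stable equilibria remembers it forever. The limits of long time and large population then do not commute, and neither order describes one run of an algorithm.

We treat the population size the way Robbins and Monro treat the step-size, as a parameter that changes during the run. The algorithm spends time $T_N$ with $N$ particles and then inserts one more at an arbitrary position. We ask which measures such a run approaches, and how the answer depends on $(T_N)$.

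**§ Contributions.** We answer this question for mean-field Langevin systems on the torus.

1. **Exact limit sets.** Suppose $N^qe^{DN}\le T_N\le e^{DN+o(N)}$, where $q$ depends on the energy. Then the limit set is almost surely an entire connected component of a sublevel set of the free energy, whose top lies exactly $D$ above its bottom. For explicit schemes, every such component occurs with positive probability.

2. **Local optimality under polynomial growth.** For $D=0$, the last iterate converges almost surely to a connected set of local minimizers. No strict-saddle condition is needed, so the conclusion is stronger than second-order stationarity.

3. **A sharp threshold for global optimality.** The iterates converge in probability to global minimizers when $D$ is at least the critical depth $D^*$ of the free energy. Below $D^*$ this fails.

The main new tool is a bound on escape times of the $N$-particle diffusion that loses only a power of $N$. It holds for arbitrary smooth energies, although the landscape is infinite-dimensional and may be degenerate.

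## 2 Illustration: Widening a Two-Layer Network during Training

Consider the network $z\mapsto\frac1N\sum_i\varphi(\theta^i,z)$, with parameters on a torus and data $z_1,\dots,z_n$. Write $\mu$ for the empirical measure of the neurons and $\mu(f)=\int f\,d\mu$. The regularized risk, multiplied by an inverse temperature $\beta$, is

$$\mathcal E(\mu)=\frac\beta n\sum_{j=1}^n\ell_j\big(\mu(\varphi(\cdot,z_j))\big)+\beta\,\mu(V).\tag{1}$$

Noisy SGD approximates the Wasserstein gradient flow of $\mathcal E$ plus entropy. For convex losses $\ell_j$, this flow has one equilibrium. For non-convex losses it may have many, and a network of fixed width keeps moving between them.

Now add a neuron from time to time. The noise on each neuron stays the same, but the fluctuations of $\mu$ shrink: a rise of $D$ in free energy has probability about $e^{-DN}$. The width thus acts as a second inverse temperature, one that does not change the objective. During a stage of length $e^{DN}$, we expect the network to explore everything within height $D$ of the bottom of its well, and nothing higher. Our main theorem makes this picture exact.

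## 3 Dynamics of Growing Systems of Particles

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$, and let $\mathscr P$ be the compact space of probability measures on $\mathbb T$ with the metric $\mathcal W_2$. We write $A^\delta$ for the closed $\delta$-neighborhood of $A\subset\mathscr P$, and $\mu_x$ for the empirical measure of $x\in\mathbb T^N$.

### 3.1 The algorithmic template

An energy $\mathcal E$ with first variation $\mathcal E'$ defines the drift $b(x,\mu)=-\nabla\mathcal E'(\mu)(x)$. Let $\gamma_k\in(0,1]$ be deterministic step-sizes and put $\tau_k=\sum_{j\le k}\gamma_j$. Let $B^1,B^2,\dots$ be independent Brownian motions in a filtration $(\mathscr F_t)$.

Fix integers $0=k_1<k_2<\cdots$. *Stage $N$* consists of the iterations $k_N\le k<k_{N+1}$. Its population is $N_k=N$, and its duration is $T_N=\tau_{k_{N+1}}-\tau_{k_N}$. At the start of this stage, particle $N$ is inserted at any $\mathscr F_{\tau_{k_N}}$-measurable position. The update is

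$$x^i_{k+1}=x^i_k+\gamma_{k+1}\{b(x_k^i,\widehat\mu_k)+P^i_{k+1}\}+\sqrt2\,(B^i_{\tau_{k+1}}-B^i_{\tau_k}),\qquad i\le N_k.\tag{SAA}$$

Here $\widehat\mu_k=\mu_{x_k}$, and the perturbation $P_{k+1}$ is $\mathscr F_{\tau_{k+1}}$-measurable. We call the scheme *explicit* if, given $\mathscr F_{\tau_k}$, the perturbation is independent of the Brownian increments in (SAA). Our object of study is the random limit set

$$\mathcal L=\bigcap_n\operatorname{cl}\{\widehat\mu_k:k\ge n\}.$$

### 3.2 The mean-field landscape

Let $S_t$ be the semiflow on $\mathscr P$ of the equation $\partial_t\rho=\Delta\rho-\nabla\cdot(\rho\,b(\cdot,\rho))$. It decreases the *free energy*

$$F(\mu)=\mathcal E(\mu)+\operatorname{Ent}(\mu),\qquad \operatorname{Ent}(\mu)=\int\mu\log\mu\in[0,\infty],$$

which is lower semicontinuous. For a function $f$, let $\rho_f$ be the probability density proportional to $e^{-f}$. The set of stationary measures is $\mathcal S=\{\mu:\mu=\rho_{\mathcal E'(\mu)}\}$.

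**Definition 1** (Wells). A *well of depth $D\ge0$* is a connected component $\Lambda$ of a sublevel set $\{F\le h\}$ such that $h=\min_\Lambda F+D$. Its *bottom* is $\operatorname{argmin}_\Lambda F$.

**Definition 2** (Critical depth). The number $D^*$ is the least $D\ge0$ such that every $\mu$ with $F(\mu)<\infty$ is joined to a global minimizer by a connected subset of $\{F\le F(\mu)+D\}$.

The least value exists because a decreasing intersection of compact connected sets is connected. Joining measures by straight segments shows that $D^*\le\max\mathcal E-\min\mathcal E$.

### 3.3 Technical assumptions

**§ On the energy.** Fix $s>d/2+2$. Let $\|\cdot\|$ be the norm of the Sobolev space $H^s(\mathbb T)\subset C^2(\mathbb T)$, and let $\|\cdot\|_*$ be the dual norm on $H^{-s}$. On $\mathscr P$ the dual norm induces the topology of $\mathcal W_2$, and $\|\mu-\nu\|_*\le C\mathcal W_2(\mu,\nu)$.

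**Assumption 1** (Smoothness). *The energy $\mathcal E$ is $C^2$ on a neighborhood of $\mathscr P$ in $H^{-s}$.*

**Assumption 2** (Stationary values). *The set $F(\mathcal S)$ is finite.*

Both assumptions hold whenever $\mathcal E$ is real analytic (Lemma A.1). This includes every smooth pair or many-body interaction, because such energies are polynomials in $\mu$. The potentials themselves need not be analytic. Stationary measures may be degenerate and may form continua.

**§ On the scheme.** The next conditions adapt those of [17] to a changing population.

**Assumption 3** (Noise and bias). *We have $P_{k+1}=U_{k+1}+\varepsilon_{k+1}$, where for some constant $C$,*

$$\mathbb E[U_{k+1}\mid\mathscr F_{\tau_k}]=0,\qquad \mathbb E[|U_{k+1}|^2\mid\mathscr F_{\tau_k}]\le CN_k,\qquad \mathbb E[|\varepsilon_{k+1}|^2\mid\mathscr F_{\tau_k}]\le CN_k\gamma_{k+1}.$$

**Assumption 4** (Step-sizes). *We have $T_N\to\infty$ and $\sum_kN_k\gamma_{k+1}^2<\infty$.*

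Every rule $\gamma_k=k^{-a}$ with $1/2<a\le1$ satisfies Assumption 4 once $T_N$ exceeds a large enough power of $N$.

### 3.4 Main results

In all three theorems, $q\ge1$ is a constant that depends only on $\mathcal E$, $d$ and $s$. Conditions on $T_N$ are needed only for large $N$. The proofs are in Appendix B.

**Theorem 1** (Limit sets). *Let Assumptions 1–4 hold, and suppose that for some $D\ge0$,*

$$N^qe^{DN}\le T_N\le e^{DN+o(N)}.\tag{2}$$

*Then the following hold.*

1. *Almost surely, $\mathcal L$ is a well of depth $D$.*
2. *The distance from $\widehat\mu_k$ to the bottom of $\mathcal L$ tends to zero in probability. Every point of this bottom is a local minimizer of $F$ in $\mathcal W_2$.*
3. *If the scheme is explicit, then $\mathbb P(\mathcal L=\Lambda)>0$ for every well $\Lambda$ of depth $D$.*

A well of depth zero equals its bottom. So for $T_N\asymp N^{q+1}$, a population growing as a power of time, *the last iterate converges almost surely to a connected set of local minimizers*.

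For $D>0$ the population is $N_k\sim D^{-1}\log\tau_k$. The iterates then spend most of their time near the bottom, but they return infinitely often to every neighborhood of every measure in the well.

**Theorem 2** (Global optimality). *Let Assumptions 1–4 hold. If $T_N\ge N^qe^{D^*N}$, then $\mathcal W_2(\widehat\mu_k,\operatorname{argmin}F)\to0$ in probability. If $\limsup_N N^{-1}\log T_N<D^*$ and the scheme is explicit, then with positive probability $\mathcal L$ contains no global minimizer.*

The same estimates give a finite-time statement for a fixed population. Write $\boldsymbol b(x)=(b(x^i,\mu_x))_{i\le N}$ and consider

$$dX_t=\boldsymbol b(X_t)\,dt+\sqrt2\,dB_t,\qquad \nu_t=\mu_{X_t}.\tag{SDE}$$

**Theorem 3** (Polynomial time). *Let Assumptions 1 and 2 hold, and fix $\delta>0$. For all large $N$ and every initial configuration, with probability at least $1-e^{-N}$, the measure $\nu_t$ comes within $\delta$ of a local minimizer of $F$ by time $N^q$.*

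*Proof sketch of Theorem 1.* A change of measure reduces (SAA) to (SDE) with insertions. A Harnack inequality and Sanov's theorem show that $F$ varies by at most $D$ on $\mathcal L$.

The main step is to show that $\mathcal L$ fills the well. If a region held the diffusion for too long, it would support a function with very small Dirichlet energy. We show that this function must be large on a set of constant probability under some nearly stationary product measure. We then connect that product measure to the exterior of the region through polynomially many overlapping product measures. The function cannot drop to zero along so short a chain. ∎

**§ A note on the literature.** The idea of annealing by adding particles appears in work of Yasodharan and Sundaresan [25]. They prove convergence to a global minimum under logarithmic growth for mean-field jump processes on a finite state space, which need not be reversible. Wells and the critical depth come from classical simulated annealing [14, 15]. Recurrent states of finite annealing chains were studied in [9], and stochastic approximation versions of annealing in [13]. Our escape bound is a mean-field counterpart of the finite-dimensional estimate of Holley, Kusuoka and Stroock [15].

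For diffusive particle systems without uniform propagation of chaos, Bianchi, Hachem and Priser [5] prove convergence to the set of recurrent McKean–Vlasov distributions. Their convergence is averaged in time and taken over systems of increasing size, and the limiting set includes saddles. Recent metastability results concern linearly stable equilibria [7], interactions on the circle [3], and models that reduce to finite dimension [19]. To our knowledge, none of this work identifies the limit set of a single run, or gives polynomial escape times from arbitrary degenerate saddles.

## 4 Applications

The assumptions are verified in Appendix C.

### 4.1 Two-Layer Networks with Non-Convex Losses

**Corollary 1.** *In (1), let $V$ and $\varphi(\cdot,z_j)$ be smooth and let each $\ell_j$ be real analytic. Under Assumption 4, all conclusions of Theorems 1 and 2 apply to noisy SGD with independent uniform mini-batches of any size, and with any rule for initializing new neurons.*

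**§ Comparison to prior work.** The global convergence results in [8, 16] use convexity of $\mathcal E$. Without convexity, the methods of [18, 24] add Hessian-guided perturbations and aim at second-order stationary points. The classical avoidance theorem of [21] concerns linearly unstable equilibria. Corollary 1 uses no curvature information and excludes degenerate saddles as well. On the other hand, our exponent $q$ depends on the landscape, and we do not bound it in terms of the dimension.

### 4.2 Kinetic Equations with Phase Transitions

Let $V$ and $W$ be smooth, with $W$ even, and put

$$\mathcal E(\mu)=\mu(V)+\tfrac12\iint W(x-y)\,\mu(dx)\mu(dy).$$

These systems can have continuous and discontinuous phase transitions [6]. Besides the Euler scheme, we consider the proximal scheme studied in [17], which evaluates the drift at $(x^i_{k+1},\widehat\mu_k)$.

**Corollary 2.** *Under Assumption 4, Theorems 1 and 2 apply to the Euler and proximal schemes, at every interaction strength. The Euler scheme is explicit.*

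For a degenerate example, take $d=1$, $V=0$ and $W(x)=-2\cos2\pi x-2\cos4\pi x$. At the uniform measure, the quadratic part of $F(1+u)$ is $\sum_{n\ge3}|\hat u(n)|^2\ge0$. The uniform measure is therefore second-order stationary. However,

$$F(1+2a\cos2\pi x+2a\cos4\pi x)=-a^3+O(a^4),$$

so it is not a local minimizer. Theorem 1 with $D=0$ shows that it is almost surely not a limit point. Wells are invariant under translations in this example, so $\mathcal L$ contains every translate of some non-uniform local minimizer.

## 5 Conclusion and Future Directions

The growth rate of the population determines which limit sets a noisy particle algorithm can have. Logarithmic growth selects wells of a prescribed depth. Slow polynomial growth selects local minimizers and gives almost sure convergence to them. Neither conclusion requires uniform propagation of chaos.

Our proofs use a compact state space, a gradient drift and non-degenerate noise. They do not cover the games or the Stein dynamics treated in [17]. It would be interesting to find the analogue of a well for non-gradient systems, and to relate the best exponent $q$ to the singularities of $F$.

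# A Properties of the Free Energy Landscape

Since $\mathscr P$ is compact and convex, Assumption 1 gives $L\ge1$ such that

$$\|\mathcal E'(\mu)-\mathcal E'(\nu)\|\le L\|\mu-\nu\|_*,\qquad |\mathcal E(\nu)-\mathcal E(\mu)-(\nu-\mu)(\mathcal E'(\mu))|\le\tfrac L2\|\nu-\mu\|_*^2.\tag{A.1}$$

In particular, $b$ is bounded and $\boldsymbol b$ is Lipschitz with a constant independent of $N$. The set $\mathcal S$ is compact, and $F$ is continuous on it.

We use three standard facts about the semiflow.

- The map $(t,\mu)\mapsto S_t\mu$ is continuous.
- The map $S_1$ is continuous from $\mathscr P$ into $C(\mathbb T)$. This follows from uniform Hölder estimates for bounded drifts [1] and the Arzelà–Ascoli theorem. Hence $F$ is finite and continuous on $S_1\mathscr P$.
- If $\mu\notin\mathcal S$ and $t>0$, then $F(S_t\mu)<F(\mu)$. This follows from the dissipation identity; see [16, 20].

Consequently, components of sublevel sets are compact and forward invariant. A minimizer of $F$ on a compact forward invariant set is stationary. In particular, the closure of the orbit of $\mu$ is a connected subset of $\{F\le F(\mu)\}$ that meets $\mathcal S$.

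**Lemma A.1.** *If $\mathcal E$ is real analytic near $\mathscr P$ in $H^{-s}$, then Assumption 2 holds.*

*Proof.* We use a Fredholm reduction, as in [12]. The function

$$J(\mu,f)=\mathcal E(\mu)-\mu(f)-\log\textstyle\int e^{-f}$$

is analytic on an open subset of $H^{-s}\times H^s$, and $DJ=(\mathcal E'(\mu)-f,\ \rho_f-\mu)$. For $\mu\in\mathcal S$, the point $(\mu,\mathcal E'(\mu))$ is critical, with value $F(\mu)$.

The Hessian is the sum of the invertible map $(\dot\mu,\dot f)\mapsto(\mathcal E''\dot\mu-\dot f,-\dot\mu)$ and the compact map $(\dot\mu,\dot f)\mapsto(0,D\rho_f\dot f)$. It is therefore Fredholm. Apply the analytic implicit function theorem on the orthogonal complement of its kernel. This places all nearby critical points on a finite-dimensional analytic manifold.

By Łojasiewicz's gradient inequality, an analytic function of finitely many variables is locally constant on its critical set. Thus $F$ is locally constant on the compact set $\mathcal S$. ∎

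**Lemma A.2.** *Let Assumptions 1 and 2 hold, and let $Z=\{F\le h\}$ be nonempty. There is $\delta_0>0$ such that $\mathcal W_2(S_t\mu,Z)\to0$ uniformly over $\mu\in Z^{\delta_0}$. Moreover, $\mathcal W_2(S_t\mu,\Lambda)\to0$ for every component $\Lambda$ of $Z$ and every $\mu\in\Lambda^{\delta_0}$.*

*Proof.* Choose $\epsilon>0$ so that $(h,h+\epsilon]$ contains no stationary value, and put $Z'=\{F\le h+\epsilon\}$. The compact sets $S_tZ'$ decrease to a set $Z_\infty$ with $S_1Z_\infty=Z_\infty$.

The maximum of $F$ on $Z_\infty$ is attained, at a point $S_1\mu$ with $\mu\in Z_\infty$. Then $F(\mu)\le F(S_1\mu)$, so $\mu$ is stationary and the maximum is at most $h$. Hence $Z_\infty\subset Z$.

Let $\Lambda'$ be the component of $Z'$ containing $\Lambda$. The set $\bigcap_tS_t\Lambda'$ is connected, lies in $Z$ and meets $\Lambda$. It therefore lies in $\Lambda$.

Finally, $S_1:\mathscr P\to C(\mathbb T)$ is uniformly continuous. So there is $\delta_0$ such that, whenever $\mu'\in Z$ and $\mathcal W_2(\mu,\mu')\le\delta_0$, the segment from $S_1\mu$ to $S_1\mu'$ lies in $Z'$. Thus $S_1Z^{\delta_0}\subset Z'$ and $S_1\Lambda^{\delta_0}\subset\Lambda'$, which proves both claims. ∎

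Following the orbit of a point of $\Lambda^{\delta_0}$ gives two consequences:

$$Z\cap\Lambda^{\delta_0}=\Lambda,\qquad F\ge\min\nolimits_\Lambda F\ \text{ on }\Lambda^{\delta_0}.\tag{A.2}$$

Hence $Z$ has finitely many components, and the bottom of each consists of local minimizers.

**§ A proximal map.** For $\mu\in\mathscr P$, define the strictly convex functional

$$M_\mu(\rho)=\mathcal E(\mu)+(\rho-\mu)(\mathcal E'(\mu))+L\|\rho-\mu\|_*^2+\operatorname{Ent}(\rho).$$

By (A.1), $M_\mu(\rho)\ge F(\rho)+\frac L2\|\rho-\mu\|_*^2$. Also $M_\mu(\mu)=F(\mu)$. Let $\Theta\mu$ be the unique minimizer of $M_\mu$ on $\mathscr P$, and let $\mathcal R:H^{-s}\to H^s$ be the Riesz isometry. The first-order condition reads

$$\Theta\mu=\rho_{f[\mu]},\qquad f[\mu]=\mathcal E'(\mu)+2L\,\mathcal R(\Theta\mu-\mu).$$

In particular, $\Theta\mu=\mu$ if and only if $\mu\in\mathcal S$. We measure the failure of stationarity by $g(f)=f-\mathcal E'(\rho_f)$.

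**Lemma A.3.** *Under Assumption 1, the following hold.*

1. *$F(\Theta\mu)+\frac1{18L}\|g(f[\mu])\|^2\le F(\mu)$, and $F\le F(\mu)$ on the segment from $\mu$ to $\Theta\mu$.*
2. *$\|\Theta\mu-\Theta\mu'\|_{L^1}+\|f[\mu]-f[\mu']\|\le C\|\mu-\mu'\|_*$.*
3. *$\|f[\rho_f]-f\|\le2\|g(f)\|$ for every $f\in H^s$.*

*Proof.* For part 1, combine $M_\mu(\Theta\mu)\le F(\mu)$ with $\|g(f[\mu])\|\le3L\|\Theta\mu-\mu\|_*$. The claim about the segment follows from convexity of $M_\mu$.

For the other parts, Pinsker's inequality gives

$$\|\rho_f-\rho_{f'}\|_{L^1}^2\le-(\rho_f-\rho_{f'})(f-f').\tag{A.3}$$

With $\Delta=\Theta\mu-\Theta\mu'$, this yields

$$\|\Delta\|_{L^1}^2+2L\|\Delta\|_*^2\le3L\|\Delta\|_*\|\mu-\mu'\|_*,$$

and part 2 follows. With $\Delta=\Theta\rho_f-\rho_f$, we have $f[\rho_f]-f=-g(f)+2L\mathcal R\Delta$. Then (A.3) gives $2L\|\Delta\|_*\le\|g(f)\|$, which proves part 3. ∎

The next lemma is the reason that infinite dimension costs only a polynomial factor. Its covering argument comes from the construction of exponential attractors [10].

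**Lemma A.4** (Short chains). *Under Assumption 1 there is $C$, independent of $h$, with the following property. For every $N\ge2$, any two points of a connected set $\mathcal C\subset\{F\le h\}$ are joined by a sequence of at most $N^C$ points of $\{F\le h\}$ whose consecutive $\|\cdot\|_*$-distances are at most $N^{-1/2}$.*

*Proof.* All diameters refer to $\|\cdot\|_*$. The unit ball of $L^1$ is precompact in $H^{-s}$. By Lemma A.3(2), there is an integer $n_0$ such that the image under $\Theta$ of any set of diameter $\epsilon$ is covered by $n_0$ sets of diameter $\epsilon/2$. By induction, $\Theta^j\mathscr P$ is covered by $n_0^j$ closed sets of diameter at most $C2^{-j}$. Choose $j=O(\log N)$ so that these diameters are at most $N^{-1/2}$.

The set $\Theta^j\mathcal C$ is connected and lies in $\{F\le h\}$. Its nonempty intersections with the covering sets therefore have a connected intersection graph. So any two of its points are joined by a chain of at most $n_0^j$ steps.

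It remains to join $\mu\in\mathcal C$ to $\Theta^j\mu$. Follow the segments between $\mu,\Theta\mu,\dots,\Theta^j\mu$. They lie in $\{F\le h\}$ by Lemma A.3(1), and they require $O(j\sqrt N)$ steps in total. ∎

# B The Main Theorems

## B.1 Reduction to a Diffusion with Insertions

A *growing diffusion* solves (SDE) with $N$ particles throughout stage $N$, and inserts its new particles at arbitrary adapted positions. We compare (SAA) with such a process. Lift the particles to $\mathbb R^d$, and pad vectors with zeros for particles that have not yet been inserted. For $\tau_k\le t<\tau_{k+1}$, put

$$\bar X_t=x_k+(t-\tau_k)\boldsymbol b(x_k)+\sqrt2(B_t-B_{\tau_k}),\qquad e_t=\sum_{j\le k}e^{-(t-\tau_j)}\gamma_jP_j,\qquad Y_t=\bar X_t-e_t.$$

The jumps caused by the perturbations cancel in $Y$. Thus $Y$ is continuous between insertions, and

$$dY_t=(\boldsymbol b(Y_t)+a_t)\,dt+\sqrt2\,dB_t,\qquad a_t=\boldsymbol b(x_k)-\boldsymbol b(Y_t)+e_t.$$

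Here $|a_t|\le C(|\bar X_t-x_k|+|e_t|)$ and $\mathbb E|\bar X_t-x_k|^2\le CN_k\gamma_{k+1}$.

The noise part of $e_t$ has second moment $\sum_{j\le k}e^{-2(t-\tau_j)}\gamma_j^2\,\mathbb E|U_j|^2$. By Cauchy–Schwarz, the square of its bias part is at most $C\sum_{j\le k}e^{-(t-\tau_j)}\gamma_j|\varepsilon_j|^2$. Integrating in time gives

$$\mathbb E\int_0^\infty|a_t|^2dt\le C\sum_kN_k\gamma_{k+1}^2<\infty.\tag{B.1}$$

Almost surely, $\sum_j\gamma_jU_j$ converges in $\ell^2$ and $\sum_j\gamma_j|\varepsilon_j|^2<\infty$. Hence $e_t\to0$. Moreover, the supremum of $N_k^{-1/2}|\bar X_t-x_k|$ over step $k$ has fourth moment $O(\gamma_{k+1}^2)$, so it tends to zero almost surely. Therefore $\mathcal W_2(\mu_{Y_t},\widehat\mu_k)\to0$, and the two processes have the same limit set.

Now switch off $a_t$ when $\int_0^t|a|^2$ reaches $n$. Call the resulting solution, with the same insertion positions, $Y^{(n)}$. By Novikov's criterion and Girsanov's theorem, $Y^{(n)}$ is a growing diffusion under a measure equivalent to $\mathbb P$ on $\mathscr F_\infty$. By (B.1), $\mathbb P(Y^{(n)}=Y)\to1$.

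Consequently, *almost sure statements about limit sets, and convergence in probability, pass from growing diffusions to (SAA)*.

## B.2 Estimates for a Fixed Population

Let $\mathbb P_x$ be the law of (SDE) started from $x\in\mathbb T^N$. The diffusion is reversible for the unnormalized measure $G(dx)=e^{-N\mathcal E(\mu_x)}dx$, with Dirichlet form $\int|\nabla u|^2dG$. By Sanov's theorem and Varadhan's lemma, for closed $A$ and open $O$,

$$\limsup\tfrac1N\log G(\mu_x\in A)\le-\inf_AF,\qquad \liminf\tfrac1N\log G(\mu_x\in O)\ge-\inf_OF.\tag{B.2}$$

Let $x^1,\dots,x^N$ be independent, with $\rho=\mathbb E\mu_x$. Let $\Pi$ be an orthogonal projection of $H^{-s}$, and suppose $\sup_z\|\Pi\delta_z\|_*\le\sigma$. Hoeffding's inequality in Hilbert space [22, Theorem 3.5] gives

$$\mathbb P(\|\Pi(\mu_x-\rho)\|_*\ge r)\le2e^{-Nr^2/(8\sigma^2)},\qquad \mathbb E\,e^{N\|\Pi(\mu_x-\rho)\|_*^2/(16\sigma^2)}\le3.\tag{B.3}$$

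**Lemma B.1.** *The following hold uniformly in $N$ and in the initial configurations.*

1. *For $t_0,\delta>0$ there is $\kappa>0$ such that $\mathbb P_x(\mathcal W_2(\nu_t,S_t\mu_x)\ge\delta)\le3e^{-\kappa N}$ for all $t\le t_0$.*
2. *For $\delta,M>0$ there is $\vartheta>0$ such that $\mathbb P_x(\sup_{t\le\vartheta}\mathcal W_2(\nu_t,\nu_0)\ge\delta)\le e^{-MN}$.*
3. *For measurable $0\le\psi\le1$, we have $(\mathbb E_x\psi(X_1))^2\le e^{C|x-y|^2}\,\mathbb E_y\psi(X_1)$.*

*Proof.* For part 1, couple $X$ synchronously with independent diffusions $\tilde X^i$ that start at $x^i$ and have drift $b(\cdot,S_t\mu_x)$. Their average law is $S_t\mu_x$. Put $\zeta_t=\|\mu_{\tilde X_t}-S_t\mu_x\|_*$. Grönwall's inequality gives

$$\|\nu_t-S_t\mu_x\|_*\le\zeta_t+C_{t_0}\int_0^t\zeta_r\,dr.$$

Now apply (B.3), Jensen's inequality and the uniform equivalence of the two metrics on $\mathscr P$.

Part 2 is a Chernoff bound. Indeed, $b$ is bounded, and $\mathbb E\exp(\sup_{t\le\vartheta}|B^i_t|^2/(4\vartheta))$ is a finite constant independent of $\vartheta$.

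Part 3 is Wang's Harnack inequality [23]. The process $X_t+(1-t)(y-x)$ starts at $y$ and ends at $X_1$. It solves (SDE) with an extra drift of size at most $C|x-y|$. Girsanov's theorem and Cauchy–Schwarz give the claim. ∎

## B.3 Confinement

**Proposition B.2.** *Let Assumptions 1 and 2 hold. Let $Z=\{F\le m\}$ be nonempty, and let $0<\delta_1\le\delta_0$, with $\delta_0$ from Lemma A.2. There are $0<\delta'<\delta<\delta_1$, a time $t_0$ and a summable sequence $(p_N)$ with the following properties.*

1. *If $\mu_x\in Z^\delta$, then $\mathbb P_x(\nu_t\notin Z^{\delta_1})\le p_N$ for every $t\ge0$.*
2. *We have $\mathbb P_x(\nu_t\notin Z^{\delta/2})\le p_N$ if $\mu_x\in Z^\delta$ and $t\ge t_0$, and also if $\mu_x\in Z^{\delta'}$ and $t\ge0$.*
3. *If $T_N\le e^{DN+o(N)}$, the constants can be chosen so that, for $\mu_x\in Z^\delta$,*

$$\mathbb P_x\big(\nu_t\notin\{F\le m+D\}^{\delta_1}\text{ for some }t\le T_N\big)\le p_N.$$

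*Proof.* Fix a finite $\delta$-net of $Z$. If $\mu_x\in Z^\delta$, then $\mu_x$ is within $2\delta$ of a net point $\rho$. Every $y$ with $\mathcal W_2(\mu_y,\rho)<\delta$ has a permutation within $3\delta\sqrt N$ of $x$. Average Lemma B.1(3) over these $y$ with respect to $G$. By (B.2) and the invariance of $G$, every symmetric $0\le\psi\le1$ satisfies

$$(\mathbb E_x\psi(X_1))^2\le e^{N(m+C\delta^2+o(1))}\int\psi\,dG.\tag{B.4}$$

Let $A$ be closed with $\inf_AF>m+D'$, where $D'\ge0$. Let $I\subset[1,\infty)$ be an interval of length at most $e^{D'N+o(N)}$. By compactness and lower semicontinuity, $\inf_{A^r}F\ge m+D'+2\eta$ for some $r,\eta>0$.

Take $\psi(y)=\mathbb P_y(\nu_{t-1}\in A\text{ for some }t\in I)$, and cut $I$ into pieces of length at most $\vartheta$. Invariance of $G$ and Lemma B.1(2), with $M$ large, give

$$\int\psi\,dG\le\Big(1+\frac{|I|}{\vartheta}\Big)\big(G(\mu_y\in A^r)+G(\mathbb T^N)e^{-MN}\big)\le e^{-N(m+2\eta)+o(N)}.$$

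If $C\delta^2\le\eta$, then (B.4) shows that a visit to $A$ during $I$ has exponentially small probability.

For part 1, apply this with $D'=0$, $I=\{t\}$ and $A=\{\mathcal W_2(\cdot,Z)\ge\delta_1\}$. For part 3, take $D'=D$, $I=[1,T_N]$ and $A=\{\mathcal W_2(\cdot,\{F\le m+D\})\ge\delta_1\}$. To cover the times $t\le1$, shrink $\delta$ until $S_tZ^\delta\subset Z^{\delta_1/2}$ for $t\le1$. Then use parts 1 and 2 of Lemma B.1 on a finite time grid.

For part 2, Lemma A.2 gives $t_0$ with $S_{t_0}Z^{\delta_1}\subset Z^{\delta/4}$. When $t\ge t_0$, use part 1 at time $t-t_0$, followed by Lemma B.1(1). For $t\le t_0$, choose $\delta'$ so that $S_tZ^{\delta'}\subset Z^{\delta/4}$ on $[0,t_0]$, and use Lemma B.1(1) again. ∎

## B.4 Escape with a Polynomial Loss

Call a closed set $K\subset\mathscr P$ *$D$-shallow* if there is a compact set $\mathcal T$, disjoint from $K$, such that:

- all elements of $\mathcal T$, with at most one exception, are stationary;
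- every $\mu$ in some neighborhood of $K$ with $F(\mu)<\infty$ lies in a connected subset of $\{F\le F(\mu)+D\}$ that meets $\mathcal T$.

**Proposition B.3.** *Under Assumption 1 there is $q$, depending only on $\mathcal E$, $d$ and $s$, such that for every $D$-shallow set $K$ and all large $N$,*

$$\sup_x\mathbb P_x\big(\nu_t\in K\text{ for all }t\le N^qe^{DN}\big)\le e^{-N}.$$

*Proof.* Choose $r_0>0$ so that the second condition holds on $K^{2r_0}$ and $\mathcal W_2(K,\mathcal T)>3r_0$. Let $\Omega=\{x:\mathcal W_2(\mu_x,K)<r_0\}$. Let $u\ge0$ be a Lipschitz function supported in $\Omega$, with $\int u^2dG=1$. We prove that

$$\lambda:=\int|\nabla u|^2dG\ge N^{2-q}e^{-DN}.\tag{B.5}$$

We may assume $\lambda\le1$. Throughout, all exponents of $N$ depend only on $\mathcal E$, $d$ and $s$.

We use two facts about product measures. First, $\rho_f^{\otimes N}$ satisfies logarithmic Sobolev and Poincaré inequalities with constants depending only on $\|f\|_\infty$. This follows from bounded perturbation and tensorization [2]. Second, (A.1) gives

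$$\log\frac{d\rho_f^{\otimes N}}{dG}(x)=NF(\rho_f)-N(\mu_x-\rho_f)(g(f))+O\big(N\|\mu_x-\rho_f\|_*^2\big).\tag{B.6}$$

**§ Finding a product measure on which $u$ is large.** This step is in the spirit of decompositions into approximate product measures [11]. Let $\Pi$ be the projection onto finitely many low Fourier modes, and let $n$ be its rank. The number $\sigma=\sup_z\|(I-\Pi)\delta_z\|_*$ can be made as small as we wish. We fix it below, independently of $N$.

On the range of $\Pi$, take a smooth partition $\sum_j\chi_j^2=1$ by rescaling a lattice partition to mesh $N^{-1/2}$. Regard each $\chi_j$ as a function of $x$ through $\Pi\mu_x$. At most $C_nN^{n/2}$ of these functions are nonzero. The map $x\mapsto\mu_x\in H^{-s}$ is $CN^{-1/2}$-Lipschitz, so $\sum_j|\nabla\chi_j|^2\le C_n$. Hence

$$\sum_j\int|\nabla(\chi_ju)|^2dG\le C_1,$$

while the weights $\omega_j=\int\chi_j^2u^2dG$ sum to one. The indices with $\int|\nabla(\chi_ju)|^2dG\le2C_1\omega_j$ carry at least half of the weight. One of them therefore has $\omega_j\ge cN^{-n/2}$. For this index, define

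$$w=\chi_ju/\sqrt{\omega_j},\qquad Q=w^2G,\qquad \bar\mu=\mathbb E_Q\mu_x,\qquad f_0=\mathcal E'(\bar\mu),\qquad \rho=\rho_{f_0}.$$

The probability measure $Q$ has density $v^2$ with respect to $\rho^{\otimes N}$, where $v$ is proportional to $w\exp(-\frac N2(\mathcal E(\mu_x)-\mu_x(f_0)))$. Moreover,

$$\big|N\nabla(\mathcal E(\mu_x)-\mu_x(f_0))\big|^2=\sum_i|\nabla(\mathcal E'(\mu_x)-f_0)(x^i)|^2\le CN\|\mu_x-\bar\mu\|_*^2.$$

The relative entropy $\mathcal H=\operatorname{KL}(Q\mid\rho^{\otimes N})$ is finite. The logarithmic Sobolev inequality gives

$$\mathcal H\le C_2+C_3N\,\mathbb E_Q\|\mu_x-\bar\mu\|_*^2,$$

where $C_3$ does not depend on $\Pi$.

Under $Q$, the vector $\Pi\mu_x$ ranges over a set of diameter at most $C_nN^{-1/2}$. For the remaining modes, the variational formula for entropy and (B.3) give

$$N\,\mathbb E_Q\|(I-\Pi)(\mu_x-\bar\mu)\|_*^2\le N\,\mathbb E_Q\|(I-\Pi)(\mu_x-\rho)\|_*^2\le16\sigma^2(\mathcal H+\log3).$$

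Fix $\Pi$ so that $16\sigma^2C_3\le1/2$. It follows that $\mathcal H\le C$. The same entropy bound, applied to all modes, gives $N\,\mathbb E_Q\|\mu_x-\rho\|_*^2\le C$. Since $Q$ is supported in $\Omega$, for large $N$ we obtain

$$\rho\in K^{2r_0},\qquad \|g(f_0)\|=\|\mathcal E'(\bar\mu)-\mathcal E'(\rho)\|\le CN^{-1/2}.\tag{B.7}$$

We have $Q(v^2<1/4)\le1/4$. So for a large constant $C'$, the set

$$\Gamma=\{v^2\ge1/4,\ N\|\mu_x-\rho\|_*^2\le C'\}$$

has $Q(\Gamma)\ge1/2$. The inequality $Q(\Gamma)\log(1/\rho^{\otimes N}(\Gamma))\le\mathcal H+\log2$ then gives $\rho^{\otimes N}(\Gamma)\ge c$.

On $\Gamma$, (B.6) and (B.7) imply $u^2\ge\omega_jw^2\ge\alpha^2$, where $\alpha^2=cN^{-n/2}e^{NF(\rho)}$. Thus $\bar u=\min(u/\alpha,1)$ satisfies

$$\rho^{\otimes N}(\bar u)\ge c,\qquad \int|\nabla\bar u|^2dG\le CN^{n/2}e^{-NF(\rho)}\lambda.\tag{B.8}$$

**§ Building a chain of product measures.** Put $h=F(\rho)+D$. By (B.7), a connected subset of $\{F\le h\}$ joins $\rho$ to some $\nu\in\mathcal T$. Take the chain from Lemma A.4 and apply $f[\cdot]$ to each of its points. By Lemma A.3, this gives a bounded sequence $f_1=f[\rho],f_2,\dots,f[\nu]$ in $H^s$, with increments $O(N^{-1/2})$, such that

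$$F(\rho_{f_i})+\tfrac1{18L}\|g(f_i)\|^2\le h.\tag{B.9}$$

By Lemma A.3(3) and (B.7), we also have $\|f_1-f_0\|=O(N^{-1/2})$.

If $\nu$ is stationary, the chain ends at $\rho_{f[\nu]}=\nu$. Otherwise $\nu$ is the exceptional element of $\mathcal T$, and $M_\nu(\Theta\nu)<F(\nu)\le h$. Move slightly from $\nu$ towards $\Theta\nu$, and convolve with the heat kernel for a short time. Convolution does not increase entropy, and the other terms of $M_\nu$ are continuous. We obtain a smooth positive density $\nu'$ with $\mathcal W_2(\nu,\nu')\le r_0$ and $M_\nu(\nu')<F(\nu)$.

By convexity, $F\le F(\nu)-\epsilon\le h-\epsilon$ on the segment from $\Theta\nu$ to $\nu'$, for some $\epsilon>0$. This segment does not depend on $N$, and its log-densities form a $C^1$ curve in $H^s$. We extend the chain along it with $O(\sqrt N)$ further steps.

In both cases we have a chain $f_0,\dots,f_J$ with $J\le N^{C_4}$ for large $N$. Its final measure is at distance at least $2r_0$ from $K$. Since $\bar u$ vanishes outside $\Omega$, (B.3) gives

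$$\rho_{f_J}^{\otimes N}(\bar u)=o(1).\tag{B.10}$$

**§ Propagating along the chain.** Put $r=C_5\sqrt{\log N/N}$. By (B.3), we can choose $C_5$ so that

$$\rho_f^{\otimes N}(\|\mu_x-\rho_f\|_*>r)\le2N^{-2C_4-2}\qquad\text{for every }f.$$

Fix $f=f_i$ with $i\ge1$. For large $N$,

$$F(\rho_f)+2r\|g(f)\|\le h+18Lr^2.$$

This follows from (B.9) on the first part of the chain, and from the margin $\epsilon$ on its extension. By (B.6), we conclude that $d\rho_f^{\otimes N}/dG\le N^{C_6}e^{Nh}$ on the set $\{\|\mu_x-\rho_f\|_*\le2r\}$.

Let $\psi$ be a piecewise linear function of $\|\mu_x-\rho_f\|_*$ that equals one below $r$ and zero above $2r$. Then $|\nabla\psi|\le C/(r\sqrt N)\le C$. Apply the Poincaré inequality to $\psi\bar u$, and use $0\le\bar u\le1$ and (B.8):

$$\begin{aligned}\operatorname{Var}_{\rho_f^{\otimes N}}(\bar u)&\le C\int_{\{\psi>0\}}|\nabla\bar u|^2\,d\rho_f^{\otimes N}+CN^{-2C_4-2}\\&\le CN^{C_6+n/2}e^{DN}\lambda+CN^{-2C_4-2}.\end{aligned}$$

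The increments of the chain are $O(N^{-1/2})$, so

$$\chi^2\big(\rho_{f_{i-1}}^{\otimes N}\mid\rho_{f_i}^{\otimes N}\big)\le(1+C/N)^N-1\le C'.$$

By Cauchy–Schwarz, consecutive means of $\bar u$ differ by at most a constant times the square root of the variance above. Summing along the chain and using (B.8) and (B.10) gives

$$c\le o(1)+CN^{C_4}\big(N^{C_6+n/2}e^{DN}\lambda\big)^{1/2}.$$

The multiplicative constants may depend on $K$ and $\mathcal T$, but not on $u$. This proves (B.5) for large $N$, with $q=2C_4+C_6+n/2+3$.

**§ Concluding the proof.** By (B.5), the semigroup killed outside $\Omega$ has norm at most $\exp(-tN^{2-q}e^{-DN})$ on $L^2(G)$. Let $\psi_t(y)$ be the probability of remaining in $\Omega$ up to time $t$. Average Lemma B.1(3) over $y$ with respect to the normalized measure $G$, using $|x-y|^2\le dN$. This gives

$$(\mathbb E_x\psi_t(X_1))^2\le\exp\big(CN-tN^{2-q}e^{-DN}\big).$$

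Taking $t=N^qe^{DN}-1$ proves the proposition. ∎

## B.5 Proofs of Theorems 1–3

By Section B.1, we may work with a growing diffusion, except for the statements about positive probability. We keep the notation $\nu_t$ and $\mathcal L$. An insertion moves $\nu_t$ by $O(N^{-1/2})$, so the compact set $\mathcal L$ is connected. Apply Lemma B.1(1) at time one of each stage. By Borel–Cantelli, $\mathcal L$ meets $S_1\mathscr P$, so $\min_{\mathcal L}F<\infty$.

**§ Consequences of confinement.** Fix $m$ and $\delta_1$, and take the constants of Proposition B.2 for $Z=\{F\le m\}$. Use part 2 at the start of each stage, and at the first visit to $Z^{\delta'}$ in that stage. By the strong Markov property and Borel–Cantelli, the following holds almost surely for all large $N$: if stage $N$ starts in $Z^\delta$ or visits $Z^{\delta'}$, then stage $N+1$ starts in $Z^\delta$.

If $\mathcal L$ meets $Z$, then infinitely many stages visit $Z^{\delta'}$. Hence all late stages start in $Z^\delta$. Now use parts 1 and 3, and let $\delta_1\to0$ along a sequence. On the event $\{\mathcal L\cap Z\ne\emptyset\}$ we obtain:

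- **(a)** $\mathcal W_2(\nu_t,Z)\to0$ in probability;
- **(b)** if $T_N\le e^{DN+o(N)}$, then $\mathcal L\subset\{F\le m+D\}$ almost surely.

**§ Consequence of escape.** Let $\mathcal K$ be the countable family of finite unions of closed balls with rational radii and centers in a fixed countable dense set. Proposition B.3 and Borel–Cantelli give:

- **(c)** if $T_N\ge N^qe^{DN}$, then almost surely no $D$-shallow set in $\mathcal K$ is a neighborhood of $\mathcal L$.

Indeed, the process is outside each such set at some time in every late stage.

**§ Theorem 1, parts 1 and 2.** Put $m=\min_{\mathcal L}F$. Applying (b) at all rational levels gives $\mathcal L\subset\{F\le m+D\}$. Let $\Lambda$ be the component of this sublevel set that contains $\mathcal L$. Suppose that some $\nu\in\Lambda\setminus\mathcal L$ exists, and put

$$\mathcal T=\{\nu\}\cup(\mathcal S\cap\{F<m\}).$$

This set is compact by Assumption 2, and it is disjoint from $\mathcal L$. Choose a neighborhood $K\in\mathcal K$ of $\mathcal L$ that avoids $\mathcal T$ and lies in $\Lambda^{\delta_0/2}$, with $\delta_0$ from Lemma A.2. Consider $\mu\in\Lambda^{\delta_0}$ with $F(\mu)<\infty$.

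- If $F(\mu)<m$, the closure of its orbit meets $\mathcal S\cap\{F<m\}$.
- If $F(\mu)\ge m$, the closure of its orbit meets $\Lambda$, by Lemma A.2. The union of this closure with $\Lambda$ is a connected subset of $\{F\le F(\mu)+D\}$ that contains $\nu$.

Thus $K$ is $D$-shallow, which contradicts (c). Therefore $\mathcal L=\Lambda$, and this is a well of depth $D$.

Its bottom consists of local minimizers by (A.2). The value $m$ belongs to the finite set $F(\mathcal S)$, so (a) gives $\mathcal W_2(\nu_t,\{F\le m\})\to0$ in probability. Also $\mathcal W_2(\nu_t,\mathcal L)\to0$ almost surely. By compactness, the distance to the intersection of these two sets tends to zero in probability. That intersection is the bottom of $\mathcal L$.

**§ Theorem 1, part 3.** Let $\Lambda$ be a well of depth $D$. Put $m=\min_\Lambda F$ and $Z=\{F\le m\}$. By (A.2), we may choose $\delta_1$ in Proposition B.2 so small that $\Lambda^{3\delta_1}$ meets $\{F\le m+D\}$ only in $\Lambda$.

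Suppose that a growing diffusion starts stage $N_0$ within $\delta$ of $\Lambda\cap Z$, where $N_0$ is large. With probability at least $1-2\sum_{N\ge N_0}p_N$, every later stage starts in $Z^\delta$ and the path stays in $\{F\le m+D\}^{\delta_1}$. Its jumps are smaller than $\delta_1$, so it stays in $\Lambda^{\delta_1}$.

On this event, $\mathcal L$ is a well that meets $Z^\delta$. Wells are compact and forward invariant, so $\mathcal L$ meets $Z$ by Lemma A.2. It follows that $\mathcal L\subset\{F\le m+D\}\cap\Lambda^{\delta_1}=\Lambda$ and $\min_{\mathcal L}F=m$. Hence $\mathcal L=\Lambda$.

For (SAA), restart the construction of Section B.1 at stage $N_0$. The conditional expectation of $\int|a|^2$ is at most a deterministic number $\eta=\eta(N_0)$, which tends to zero. Switch off $a$ when this integral reaches $\sqrt\eta$. This happens with conditional probability at most $\sqrt\eta$. The Girsanov density has conditional second moment at most $e^{\sqrt\eta/2}$, so it changes probabilities by $o(1)$. For large $N_0$, the conditional probability that $\mathcal L=\Lambda$ is therefore at least $1/2$ on the required starting event.

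For an explicit scheme, the last update of stage $N_0-1$ has an everywhere positive conditional density. For large $N_0$, some open set of configurations has empirical measures within $\delta/2$ of $\Lambda\cap Z$, and the insertion moves them by at most $\delta/2$. So the starting event has positive probability. ∎

**§ Theorem 2.** Every closed set disjoint from $\operatorname{argmin}F$ is $D^*$-shallow, with $\mathcal T=\operatorname{argmin}F$. By (c), $\mathcal L$ contains a global minimizer almost surely. The first claim follows from (a) with $m=\min F$.

For the second claim, choose $0\le D<D^*$ with $T_N\le e^{DN+o(N)}$. By the definition of $D^*$, the component of some $\mu$ in $\{F\le F(\mu)+D\}$ contains no global minimizer. Let $\mu_*$ minimize $F$ on that component. The component $\Lambda$ of $\mu_*$ in $\{F\le F(\mu_*)+D\}$ is a well of depth $D$ without a global minimizer.

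The trapping argument in part 3 of Theorem 1 uses only $T_N\to\infty$ and the upper bound on $T_N$. It gives $\mathcal L\subset\Lambda^{\delta_1}$ with positive probability. By the choice of $\delta_1$, this set contains no global minimizer. ∎

**§ Theorem 3.** Let $\mathcal T$ be the union of all wells of depth zero. By Assumption 2 and (A.2), it is a finite union of compact sets of local minimizers.

Given $\mu$ with $F(\mu)<\infty$, let $\mu_*$ minimize $F$ on the component of $\mu$ in $\{F\le F(\mu)\}$. The component of $\mu_*$ in $\{F\le F(\mu_*)\}$ has depth zero, so $\mu_*\in\mathcal T$. Hence $\{\mathcal W_2(\cdot,\mathcal T)\ge\delta\}$ is $0$-shallow, and Proposition B.3 applies. ∎

# C Proofs of Results for Applications

*Proof of Corollary 1.* The maps $\mu\mapsto\mu(\varphi(\cdot,z_j))$ and $\mu\mapsto\mu(V)$ are bounded linear functionals on $H^{-s}$. So (1) is real analytic, and Lemma A.1 applies. The mini-batch error is conditionally centered, bounded for each particle, and conditionally independent of the Brownian increments. Thus Assumption 3 holds and the scheme is explicit. ∎

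*Proof of Corollary 2.* The energy is a continuous quadratic polynomial on $H^{-s}$, so Lemma A.1 applies. For the Euler scheme, $P_{k+1}=0$. For the proximal scheme, take $U_{k+1}=0$ and $\varepsilon^i_{k+1}=b(x^i_{k+1},\widehat\mu_k)-b(x^i_k,\widehat\mu_k)$. Since $b$ is bounded and Lipschitz,

$$|\varepsilon^i_{k+1}|\le C\big(\gamma_{k+1}+|B^i_{\tau_{k+1}}-B^i_{\tau_k}|\big),$$

which gives Assumption 3. ∎
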